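# The Cost of Many Poles: Sample, State, and Context Complexity of Merging Long Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

One fractional pole is cheap to forecast: excess risk $\tau$ is reached with $O(1/\tau)$ observations and $O(\log^2(1/\tau))$ recurrent states. We determine how far these laws extend to $Q$ poles that may move, merge, or fade, with total strength bounded away from $1/2$. For learning, the parametric order survives exactly up to $Q=2$. For every fixed $Q\ge3$, the minimax forecast risk after $T$ observations has order $(\log\log T)/T$, and for unrestricted $Q$ it has order $T^{-2/3}$. For representation, a seasonal example shows that the square-log law cannot hold uniformly in $Q$: the worst case needs order $\tau^{-1/2}$ states, and that many always suffice. Only the context law is independent of $Q$. All upper and lower bounds match up to constants, uniformly in the number of poles, their total strength, and the accuracy. Along the way we show that forecast risk is equivalent to a squared Cramér distance between pole measures. So is the information per observation in a finite sample, up to a remainder of order $1/T$.

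## 1 Introduction

Long memory need not sit at one frequency. A trend, a slow cycle, and the harmonics of a season can each place a pole in the spectrum. A forecaster is rarely told how many poles there are or how close together they lie.

For one pole of strength $d$ at the origin, Song (2026) measures the difficulty of forecasting by the resources it consumes. At unit innovation variance, excess risk $\tau$ takes $\Theta_d(\log^2(1/\tau))$ linear *states*, a *context* of about $d^2/\tau$ observations, and about $1/\tau$ *samples* to learn the strength.

That paper also considers moving and merging poles, and it leaves three gaps. It finds a cusp in the risk of a misplaced pole, but no rate for forecasting with unknown locations. Its multipole information formula keeps the number and strengths of the poles fixed. Its state law has no lower bound that is uniform as the strength vanishes. These gaps lead to one question.

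> *Which one-pole resource laws survive when the poles are many, weak, and allowed to merge?*

**Our results.** Consider Gaussian processes with at most $Q$ fractional poles of total strength at most $d\le d_0<1/2$. A conjugate pair counts as two poles. For a target risk $\tau$ below a small multiple of $d^2$, put

$$q=\min\Bigl\{Q,\Bigl\lfloor \frac d{\sqrt\tau}\Bigr\rfloor\Bigr\},\qquad \Lambda=2+\log\frac{d^2}{q^2\tau}. \tag{1}$$

The sample complexity has order $1/\tau$ for $Q\le2$ and order $(q\log\Lambda)/\tau$ for all $Q\ge3$ (Thm. 1). A pole at the origin and one weak cycle of unknown frequency already force an iterated logarithm on every estimator.

The state complexity has order $q\Lambda^2$ (Thm. 2), while the context complexity has order $d^2/\tau$ for every $Q$ (Prop. 3). The case $Q=1$ of the state law answers both small-$d$ questions left open by Song (2026).

The sample law rests on two comparisons that hold for arbitrary pole measures, one for forecast risk (Thm. 4) and one for finite-sample information (Thm. 5). Every constant depends on $d_0$ alone.

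### 1.1 Related works

**Cyclical long memory and unknown poles.** Processes with poles away from the origin were developed by Gray et al. (1989) and Giraitis and Leipus (1995). For one unknown frequency of fixed positive strength, Giraitis et al. (2001) estimate the location at rate $1/T$. Semiparametric methods appear in Hidalgo (2005) and Alomari et al. (2018). These results concern a fixed model. We know of no earlier minimax forecast rate that allows merging poles, vanishing strengths, or a growing number of poles.

**Iterated logarithms and monotone estimation.** The closest statistical result is that of Gao et al. (2020), who find the rate $k\log\log(16n/k)$ for monotone signals with $k\ge2$ pieces in independent noise. Our lower bound adapts their multiscale step construction to the distribution function of the poles. The exponent $2/3$ is likewise familiar from isotonic regression (Zhang, 2002). Our upper bound follows the local-entropy method of Le Cam (1973) and Birgé (1983), with likelihood ratios handled as in Wong and Shen (1995). The main step here is to show that this geometry governs a dependent sample whose spectral ratios are unbounded.

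**State resources and rational approximation.** Root-exponential approximation of a fixed function with finitely many singularities goes back to Newman (1964) and Gonchar (1967). Algebraic rates for unweighted classes of bounded variation are also classical (Petrushev and Popov, 1987). Thm. 2 gives the transition between these behaviors in the singular norm of forecast risk. Its upper bound uses adaptive dyadic partitions in the manner of Birman and Solomyak (1967). Its lower bound extends the Hankel argument of Song (2026), which relies on Widom (1966).

**Fisher–Hartwig theory and information.** Claeys and Krasovsky (2015) and Fahs (2021) give determinant asymptotics for a fixed number of merging singularities. Song (2026) uses them to compare a multipole process with white noise. Rousseau et al. (2012) compare two long-memory laws whose poles are both at the origin. Thm. 5 is less precise than a determinant expansion, but it compares any two pole configurations at every sample size.

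## 2 Many Poles as a Resource Problem

### 2.1 Pole measures and forecast risk

Frequencies lie in $\mathbb T=\mathbb R/\mathbb Z$. We write $\zeta_x=e^{2\pi ix}$, and $|x|$ for the distance from $x$ to $0$. Let $\mathcal M(d)$ be the set of positive measures on $\mathbb T$ that are symmetric under $t\mapsto-t$ and have mass $\|\mu\|\le d$. For $\mu\in\mathcal M(d)$, define

$$h_\mu(z)=\exp\int\log(1-z\bar\zeta_t)\,d\mu(t),\qquad f_\mu(x)=|h_\mu(\zeta_x)|^{-2}.$$

The process $X$ is centered, stationary, and Gaussian with spectral density $f_\mu$. Its innovation variance is one; for a known variance $\sigma^2$, replace $\tau$ by $\tau/\sigma^2$ throughout. Each atom of $\mu$ is a fractional pole, and $\mu=d\delta_0$ gives FARIMA$(0,d,0)$.

A kernel $b\in\ell_2$ forecasts $X_{t+1}$ by $\sum_{j\ge1}b_jX_{t+1-j}$. Its excess risk is

$$\mathcal E_\mu(b)=\int_{\mathbb T}\Bigl|1-\sum_{j\ge1}b_j\zeta_x^j-h_\mu(\zeta_x)\Bigr|^2f_\mu(x)\,dx.$$

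The Bayes kernel $a(\mu)$ consists of the Taylor coefficients of $1-h_\mu$.

### 2.2 Resources and scales

Let $\mathcal P_Q(d)\subset\mathcal M(d)$ consist of the measures supported on at most $Q$ points, and put $\mathcal P_\infty(d)=\bigcup_Q\mathcal P_Q(d)$. For finite $Q$ this is the moving-pole class of Song (2026, App. E). As in that paper, $\mathcal A_r$ consists of the kernels $b_j=u^\top A^{j-1}v\,\mathbf 1\{j\le L\}$ with a real state of dimension at most $r$ and any finite $L$.

- The *sample complexity* $T_Q^\star(\tau)$ is the least $T$ for which some estimator $\hat b(X_1,\dots,X_T)$ has $\mathbb E_\mu\mathcal E_\mu(\hat b)\le\tau$ for all $\mu\in\mathcal P_Q(d)$.
- The *state complexity* $r_Q^\star(\tau)$ is the least $r$ with $\inf_{b\in\mathcal A_r}\mathcal E_\mu(b)\le\tau$ for all $\mu\in\mathcal P_Q(d)$.
- The *context complexity* $L_Q^\star(\tau)$ is the least $L$ such that every $\mu\in\mathcal P_Q(d)$ admits a kernel on $\{1,\dots,L\}$ with risk at most $\tau$.

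Fix $0<d_0<1/2$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $d_0$. The three resource laws hold for

$$1\le Q\le\infty,\qquad 0<d\le d_0,\qquad 0<\tau\le c_0d^2, \tag{2}$$

where $c_0>0$ is a sufficiently small constant.

To read (1), consider $q$ equally spaced poles of strength $d/q$, each allowed risk $\tau/q$. Structure at distance $s$ from a pole carries risk about $(d/q)^2s$. The relevant distances therefore run from $q\tau/d^2$ to $1/q$, and $\Lambda$ counts the scales in that range.

| Resource | $Q\le2$ | $Q\ge3$ | $Q=\infty$ |
|---|---|---|---|
| Samples | $1/\tau$ | $(q\log\Lambda)/\tau$ | $d\,\tau^{-3/2}$ |
| States | $\log^2(d^2/\tau)$ | $q\Lambda^2$ | $d\,\tau^{-1/2}$ |
| Context | $d^2/\tau$ | $d^2/\tau$ | $d^2/\tau$ |

*Table 1: Each entry is both an upper and a lower bound, up to constants.*

## 3 Sharp Sample Complexity of Merging Poles

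**Theorem 1 (Sample complexity).** *Under (2),*

$$T_Q^\star(\tau)\asymp\begin{cases}1/\tau,& Q\le2,\\ (q\log\Lambda)/\tau,& 3\le Q\le\infty.\end{cases}$$

For fixed $d$ and $Q$, the minimax forecast risk as $T\to\infty$ therefore has order

$$\frac1T\quad(Q\le2),\qquad \frac{Q\log\log T}{T}\quad(3\le Q<\infty),\qquad \Bigl(\frac dT\Bigr)^{2/3}\quad(Q=\infty).$$

The cusp of a single unknown frequency thus leaves the order $1/T$ intact. The loss comes from merging. Moving strength $\eta$ from a pole to a satellite at distance $s$ changes the risk by about $\eta^2s$. A strong nearby satellite and a weak distant one can have the same cost while pointing in almost orthogonal directions. There are about $\Lambda$ such directions at each pole, and choosing among them costs $\log\Lambda$. App. C gives the proof.

## 4 State and Context Complexity of Many Poles

### 4.1 The limit of the square-log law

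**Theorem 2 (State complexity).** *Under (2), $r_Q^\star(\tau)\asymp q\Lambda^2$. The lower bound is attained by a seasonal model $h_\mu(z)=(1-z^m)^{d/m}$ with $m\asymp q$.*

For $Q=1$ the example is FARIMA$(0,d,0)$. Its state complexity is therefore of order $\log^2(d^2/\tau)$, uniformly in $d$. Song (2026, Thm. 5) proves the upper bound for $d^4\lesssim\tau\lesssim d^2$ and leaves open the lower bound and the range $\tau\ll d^4$. Thm. 2 supplies both and shows that the order does not change at $d^4$.

For the upper bound, we place recurrent modes above the dyadic arcs that carry enough pole strength. For the lower bound, seasonality repeats every Hankel singular value $m$ times. Both arguments are in App. D.

### 4.2 A context law for every pole count

**Proposition 3 (Context complexity).** *For every $\mu\in\mathcal P_\infty(d)$ and $L\ge1$, truncating $a(\mu)$ at lag $L$ has risk at most $Cd^2/L$. Under (2), $L_Q^\star(\tau)\asymp d^2/\tau$.*

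Splitting one pole into many can thus raise the state cost from polylogarithmic to polynomial without raising the order of the context cost. App. D also proves this statement.

## 5 Predictive Geometry and Finite-Sample Information

With $\hat\mu_k=\int\bar\zeta_t^{\,k}\,d\mu(t)$, define the circular Cramér distance by

$$D(\mu,\nu)^2=\sum_{k\ge1}\frac{|\hat\mu_k-\hat\nu_k|^2}{k^2}.$$

It is a Hilbert seminorm of $\mu-\nu$.

### 5.1 One metric for strengths and locations

**Theorem 4 (Global predictive geometry).** *For all $\mu,\nu\in\mathcal M(d_0)$,*

$$cD(\mu,\nu)^2\le\inf_b\{\mathcal E_\mu(b)+\mathcal E_\nu(b)\}\le\mathcal E_\mu(a(\nu))\le CD(\mu,\nu)^2.$$

The squared distance is quadratic in a strength and linear in a displacement. Up to constants, the theorem therefore contains both local laws of Song (2026, App. C).

### 5.2 Information at every sample size

Let $P_\mu^T$ be the law of $X_1,\dots,X_T$, with density $p_\mu$. Write $\operatorname{Aff}(\mu,\nu)=\int\sqrt{p_\mu p_\nu}$.

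**Theorem 5 (Uniform finite-sample information).** *For all $d\le d_0$, $\mu,\nu\in\mathcal M(d)$, and $T\ge1$,*

$$cTD(\mu,\nu)^2-Cd^2\le-2\log\operatorname{Aff}(\mu,\nu)\le D_{\rm KL}(P^T_\mu\|P^T_\nu)\le C\{TD(\mu,\nu)^2+\|\nu\|^2\}.$$

The bounded remainder is essential, since an additive error of order $\log T$ would hide the iterated logarithm in Thm. 1. App. B proves both theorems.

## 6 Discussion and Limitations

The laws are sharp in order; we do not identify leading constants or their behavior as $d_0\to1/2$. The upper bounds concern pure pole models with known innovation variance. The lower bounds apply to any larger process class, including classes with an unknown short-memory factor. Our estimator maximizes the likelihood over a net built from $Q$, $d$, and $\tau$, and we claim neither adaptivity nor computational efficiency. The state lower bound concerns the linear class $\mathcal A_r$, and stability margins are not studied.

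## AI Use Statement

This manuscript was written by an AI system. Its proofs have not been refereed or machine-checked.

## A Distance and Counting Preliminaries

### A.1 Distribution functions

The definition of $D$ does not require symmetry. Put $m=\|\nu\|-\|\mu\|$, and let $G$ be the periodic mean-zero function with

$$G(y)-G(x)=(\nu-\mu)((x,y])-m(y-x)\qquad(x<y\le x+1). \tag{3}$$

Its Fourier coefficient at $k\ne0$ is $(\hat\nu_k-\hat\mu_k)/(2\pi ik)$. Hence

$$D(\mu,\nu)^2=2\pi^2\|G\|_2^2=2\pi^2\min_{a\in\mathbb R}\|G-a\|_2^2. \tag{4}$$

**Lemma 6 (Three comparisons).**

1. *If $\mu$ and $\nu$ are each supported on at most $Q$ points, then $|m|\le CQD(\mu,\nu)$.*
2. *Partition $\mathbb T$ into arcs $I=[a,b)$, and form $\tilde\nu$ by moving the mass of each arc to its left endpoint. Then $D(\nu,\tilde\nu)^2\le2\pi^2\sum_I\nu(I)^2|I|$.*
3. *For $n\ge1$, every $\mu\in\mathcal M(d)$ is within distance $5d/n$ of $\mathcal P_{2n}(d)$.*

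*Proof.* For part 1, the atoms cut $\mathbb T$ into at most $2Q$ arcs $I$, on each of which $G$ has slope $-m$. Thus $\|G\|_2^2\ge m^2\sum_I|I|^3/12\ge m^2/(48Q^2)$.

For part 2, up to an additive constant, the function $G$ of the pair $(\nu,\tilde\nu)$ is bounded on each $I$ by $\nu(I)$.

For part 3, round $x\mapsto\mu([0,x])$ down to a multiple of $d/n$. The resulting measure has at most $n$ atoms and mass at most $d$. By (4) it is within $\sqrt2\pi d/n$ of $\mu$. Averaging it with its reflection does not increase the distance. ∎

### A.2 Counting dyadic arcs

Dyadic arcs have the form $J=[j2^{-l},(j+1)2^{-l})$ with $l\ge0$. Let $kJ$ be the concentric half-open arc of length $k|J|$, or all of $\mathbb T$ if $k|J|\ge1$. Define

$$w_\mu(J)=\mu(7J)^2|J|,\qquad N_\mu(\theta)=\#\{J:w_\mu(J)>\theta\}.$$

**Lemma 7 (Number of heavy arcs).** *For $\mu\in\mathcal P_Q(d)$ and $\theta>0$, we have $N_\mu(\theta)\le C(d^2/\theta)^{1/3}$. If $Q<\infty$, we also have*

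$$N_\mu(\theta)\le CQ\log\Bigl(2+\frac{d^2}{Q^3\theta}\Bigr).$$

*Proof.* A point lies in at most seven arcs $7J$ of any one level. The count at level $l$ is therefore at most

$$\min\{2^l,\ 7Q,\ 7d\,\theta^{-1/2}2^{-l/2}\}.$$

Summing the minimum of the first and third entries gives the first bound. For the second, the levels with $2^l\le Q$ or $2^l\ge d^2/(Q^2\theta)$ contribute geometric sums of size $O(Q)$. Every level between them contributes at most $7Q$. ∎

## B Predictive Geometry and Information

### B.1 Exponential integrability of spectral ratios

The next lemma is a localized form of Zygmund's theorem on conjugates of bounded functions (see Garnett, 1981, Ch. III).

**Lemma 8 (Tails of the log spectral ratio).** *For $\mu,\nu\in\mathcal M(d_0)$ and $\ell=\log(f_\mu/f_\nu)$,*

$$2D(\mu,\nu)^2=\int\ell^2\le\int\ell^2e^{|\ell|}\le C\int\min(\ell^2,1).$$

*Proof.* In the disk, write $g=u+iv=\log h_\nu-\log h_\mu$. Then $g(0)=0$. On the circle $\ell=2u$, and Parseval gives $\int u^2=\int v^2=D(\mu,\nu)^2/2$.

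Let $\Pi_\rho$ be the Poisson kernel of integral one. Differentiation gives

$$\partial_xv(\rho\zeta_x)=\pi(\Pi_\rho*\mu+d_0-\|\mu\|)-\pi(\Pi_\rho*\nu+d_0-\|\nu\|).$$

This is a difference of two nonnegative functions, each of integral $\pi d_0$. So $v$ oscillates by at most $\pi d_0$ on every circle. By the maximum principle, $|v-v_0|\le\pi d_0/2$ throughout the disk for some $v_0$. In particular, $|v|\le\pi/2$.

Fix $p\in(2,1/d_0)$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals one outside $[-2,2]$. Put

$$\Psi(u+iv)=\chi(u)\cosh(pu)\cos(p(v-v_0)).$$

Its Laplacian is at most $C\mathbf 1\{|u|\le2\}$. Hence $\Psi-C'\log\cosh u$ is superharmonic for a large constant $C'$, and so is its composition with $g$. That composition vanishes at the origin. Moreover, $\cos(p(v-v_0))\ge\cos(p\pi d_0/2)>0$ on the range of $g$. On each circle of radius $\rho<1$ we obtain

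$$\int_{|u|>2}e^{p|u|}\le CI,\qquad I:=\int\log\cosh u.$$

Since $\log\cosh u\le\min(u^2,|u|)$, every $M\ge2$ gives

$$I\le M^2\int\min(u^2,1)+CMe^{-pM}I.$$

A large constant $M$ absorbs the last term. Letting $\rho\to1$, Fatou's lemma and dominated convergence give $\int_{|u|>2}e^{p|u|}\le C\int\min(u^2,1)$ on the unit circle. The claim follows because $p>2$. ∎

### B.2 Proof of Thm. 4

In the same notation, $\mathcal E_\mu(a(\nu))=\int|e^g-1|^2$. Since $|v|\le\pi/2$,

$$|e^g-1|^2\le|g|^2e^{2|u|}\le C(u^2e^{2|u|}+v^2).$$

Lem. 8 gives the upper bound. The middle inequality follows by taking $b=a(\nu)$. Finally, for any $b$,

$$\mathcal E_\mu(b)+\mathcal E_\nu(b)\ge\frac12\int|h_\mu-h_\nu|^2\min(f_\mu,f_\nu)\ge\frac12\int(1-e^{-|u|})^2\ge cD(\mu,\nu)^2,$$

again by Lem. 8. ∎

### B.3 Smoothing at the sample resolution

Put $\rho=e^{-1/T}$, and let $\mu'$ be the measure with density $\Pi_\rho*\mu$. It has the same mass as $\mu$, and $h_{\mu'}(z)=h_\mu(\rho z)$. Also,

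$$D(\mu,\mu')^2\le\|\mu\|^2\sum_{k\ge1}\frac{(1-\rho^k)^2}{k^2}\le\frac{2\|\mu\|^2}{T}. \tag{5}$$

**Lemma 9 (Local spectral averages).** *Let $W$ be a probability density on $\mathbb T$ with $W(y)\le CT(1+T|y|)^{-2}$. For $\mu\in\mathcal M(d_0)$,*

$$W*f_\mu\asymp f_{\mu'},\qquad W*f_\mu^{-1}\asymp f_{\mu'}^{-1},\qquad \|\log(W*f_\mu)-\log f_\mu\|_2\le\frac{C\|\mu\|}{\sqrt T}.$$

*Proof.* Put $\omega(x)=(1+T|x|)^{-2/3}$ and $Y_x(y)=|1-\zeta_{x-y}|/|1-\rho\zeta_x|$. We first show that

$$\int W(y)Y_x(y)^{\pm2d_0}\,dy\le1+C\omega(x). \tag{6}$$

With $s=|x|+1/T$, we have $Y_x(y)\asymp|x-y|/s$ and $|Y_x(y)-1|\le C(|y|+1/T)/s$. Let $\beta=\max(2/3,2d_0)<1$.

Where $Y_x\ge1/2$, we have $Y_x^{\pm2d_0}-1\le C|Y_x-1|^\beta$. The integral of this bound against $W$ is at most $C(Ts)^{-\beta}$.

Where $Y_x<1/2$, we have $|y|+1/T\ge cs$ and $|x-y|\le Cs$. This region contributes at most

$$\frac C{Ts^2}\int_{|x-y|\le Cs}\Bigl(\frac{|x-y|}s\Bigr)^{-2d_0}dy\le\frac C{Ts}.$$

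This proves (6).

Now $f_\mu(x-y)/f_{\mu'}(x)=\exp\{-2\int\log Y_{x-t}(y)\,d\mu(t)\}$. Apply Jensen's inequality to $\mu/d_0$, assigning the value $Y=1$ to its missing mass. Integrating against $W$ and using (6) gives

$$W*f_\mu^{\pm1}\le f_{\mu'}^{\pm1}\,(1+C\,\omega*\mu).$$

Cauchy–Schwarz gives $(W*f_\mu)(W*f_\mu^{-1})\ge1$. Consequently,

$$\bigl|\log(W*f_\mu^{\pm1})\mp\log f_{\mu'}\bigr|\le C\,\omega*\mu.$$

The claims follow from $\omega\le1$, $\|\omega\|_2\le C/\sqrt T$, and (5). ∎

### B.4 Proof of Thm. 5

Let $\mathcal V$ be the space of polynomials in $\zeta_x$ of degree less than $T$. The covariance matrix of $P_\mu^T$ is the Gram matrix of its monomials in $L_2(f_\mu)$. Choose a basis $\psi_1,\dots,\psi_T$ with real coefficients that is orthonormal in $L_2(f_\nu)$ and orthogonal in $L_2(f_\mu)$.

Put $\lambda_i=\int|\psi_i|^2f_\mu$. In the corresponding coordinates the two laws are $\bigotimes_iN(0,\lambda_i)$ and $\bigotimes_iN(0,1)$. With $\phi(\lambda)=\lambda-1-\log\lambda$ and $\xi_i=(\lambda_i-1)/(\lambda_i+1)$,

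$$D_{\rm KL}(P_\mu^T\|P_\nu^T)=\frac12\sum_i\phi(\lambda_i),\qquad \operatorname{Aff}(\mu,\nu)=\prod_i(1-\xi_i^2)^{1/4}. \tag{7}$$

The middle inequality of the theorem is Jensen's inequality. For the other two, write $\Delta_n(x)=\sum_{k=0}^{n-1}\zeta_x^k$.

*Upper bound.* Every $\psi\in\mathcal V$ satisfies $\psi=\Delta_T*\psi$. By Cauchy–Schwarz and Lem. 9 for the Fejér kernel $|\Delta_T|^2/T$,

$$\sum_i|\psi_i(x)|^2=\sup_{\psi\in\mathcal V\setminus\{0\}}\frac{|\psi(x)|^2}{\int|\psi|^2f_\nu}\le(|\Delta_T|^2*f_\nu^{-1})(x)\le\frac{CT}{f_{\nu'}(x)}.$$

Convexity gives $\phi(\lambda_i)\le\int\phi(f_\mu/f_\nu)|\psi_i|^2f_\nu$. Set $a=\log(f_\mu/f_{\nu'})$ and $b=\log(f_\nu/f_{\nu'})$. Summing over $i$ and applying Taylor's theorem gives

$$\sum_i\phi(\lambda_i)\le CT\int\{e^a-e^b-(a-b)e^b\}\le CT\int(a^2e^{|a|}+b^2e^{|b|}).$$

By Lem. 8 this is at most $CT\{D(\mu,\nu')^2+D(\nu,\nu')^2\}$. The triangle inequality and (5) finish the upper bound.

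*Lower bound.* Put $f=f_\mu+f_\nu$. The polynomials $\tilde\psi_i=\psi_i/\sqrt{1+\lambda_i}$ are orthonormal in $L_2(f)$. They diagonalize the form with weight $f_\mu-f_\nu$, with eigenvalues $\xi_i$.

Let $n=\lceil T/2\rceil$ and $K=(\Delta_n/n)^2\in\mathcal V$. Both $|K|$ and $|K|^2$ have integral of order $1/T$, and both satisfy the hypothesis of Lem. 9 after normalization. Hence $|K|*f\le C\,|K|^2*f$.

Normalize $K(\cdot-x)$ in $L_2(f)$, and let $c_i(x)$ be its coordinates in the basis $(\tilde\psi_i)$. Then $\sum_i|c_i(x)|^2=1$. Cauchy–Schwarz gives

$$|c_i(x)|^2\le\frac{(|K|*f)(x)}{(|K|^2*f)(x)}\int|\tilde\psi_i(y)|^2|K(y-x)|f(y)\,dy,$$

so $\int|c_i|^2\le C/T$. With $W=|K|^2/\int|K|^2$, define

$$S=\frac{W*f_\mu-W*f_\nu}{W*f_\mu+W*f_\nu}=\sum_i\xi_i|c_i|^2.$$

Convexity and (7) give

$$T\|S\|_2^2\le C\sum_i\xi_i^2\le-4C\log\operatorname{Aff}(\mu,\nu).$$

On the other hand, $S=\tanh\{\frac12\log(W*f_\mu/W*f_\nu)\}$. Since $\tanh$ is Lipschitz, Lem. 9 gives $\|S-\tanh(\ell/2)\|_2\le Cd/\sqrt T$. Lem. 8 gives $\|\tanh(\ell/2)\|_2\ge cD(\mu,\nu)$. Therefore $T\|S\|_2^2\ge cTD(\mu,\nu)^2-Cd^2$. ∎

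## C Sample Complexity of Merging Poles

### C.1 Local entropy

**Lemma 10 (Covering a ball of pole measures).** *Let $Q<\infty$, $\mu\in\mathcal P_Q(d)$, and $0<\epsilon\le R$. Put $\lambda=\log(e+d^2/(Q^2R^2))$. The set $\{\nu\in\mathcal P_Q(d):D(\mu,\nu)\le R\}$ can be covered by $(C\lambda R^3/\epsilon^3)^Q$ sets of diameter at most $\epsilon$.*

*Proof.* Call a dyadic arc *heavy* if $|J|>1/(8Q)$ or $w_\mu(J)>R^2/Q$. Ancestors of heavy arcs are heavy. The maximal arcs that are not heavy, called *leaves*, partition $\mathbb T$. By Lem. 7 there are at most $CQ\lambda$ leaves.

The triples of the leaves have bounded overlap. Indeed, suppose that leaves $J,J'$ satisfy $3J\cap3J'\ne\varnothing$ and $|J'|\le|J|/8$. The parent of $J'$ is then shorter than $J$, and its sevenfold enlargement lies in $7J$. So that parent is not heavy, a contradiction. Each point therefore lies in at most nine triples.

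Take $\nu$ in the ball, with $G$ and $m$ as in (3). If $J$ is a leaf and $x$ lies in the left third of $3J$, then

$$\nu(J)\le\mu(3J)+2|m||J|+G(x+2|J|)-G(x).$$

Square and integrate over $x$. Since $|m|\le CQR$ by Lem. 6 and $J$ is not heavy,

$$\nu(J)^2|J|\le C\Bigl(\frac{R^2}Q+\int_{3J}G^2\Bigr).$$

At most $Q$ leaves carry mass of $\nu$. Bounded overlap and (4) therefore give $\sum_J\nu(J)^2|J|\le CR^2$.

Divide each leaf into $n=\lceil C'R^2/\epsilon^2\rceil$ equal arcs, and move the mass of $\nu$ to their left endpoints. For a large constant $C'$, Lem. 6 gives $D(\nu,\tilde\nu)\le\epsilon/4$.

The grid has at most $CQ\lambda n$ points and does not depend on $\nu$. It has at most $(eC\lambda n)^Q$ subsets of size $Q$. The measures $\tilde\nu$ supported on any one subset form a set of diameter at most $3R$ in a $Q$-dimensional space. By volume comparison, that set is covered by $(CR/\epsilon)^Q$ sets of diameter at most $\epsilon/2$. Their preimages under $\nu\mapsto\tilde\nu$ give the required cover. ∎

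### C.2 Maximum likelihood on a net

**Lemma 11 (From local counts to risk).** *There is a constant $C_1$ with the following property. Let $\mathcal N\subset\mathcal M(d_0)$ be finite, and let $p\ge1$. Suppose that, for each integer $k\ge1$, every ball of radius $k\epsilon$ centered in $\mathcal N$ contains at most $(2k)^p$ points of $\mathcal N$. If $T\epsilon^2\ge C_1p$, the likelihood maximizer $\hat\nu\in\mathcal N$ satisfies*

$$\mathbb E_\mu\mathcal E_\mu(a(\hat\nu))\le C_1\epsilon^2$$

*for every $\mu\in\mathcal M(d_0)$ within distance $2\epsilon$ of $\mathcal N$.*

*Proof.* Put $S=T\epsilon^2\ge1$. Choose $\nu_0\in\mathcal N$ with $D(\mu,\nu_0)\le2\epsilon$, and let $Z=\log(p_\mu/p_{\nu_0})$. Under $P_\mu^T$, in the coordinates of (7),

$$\mathbb EZ=\frac12\sum_i\phi(\lambda_i),\qquad \operatorname{Var}Z=\frac12\sum_i(\lambda_i-1)^2.$$

Thm. 5 gives $\mathbb EZ\le CS$. Since $(\lambda-1)^2\le C\{\phi(\lambda)+\phi(\lambda)^2\}$, it follows that $\mathbb EZ^2\le CS^2$.

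For $j\ge4$, the shell $j\epsilon<D(\nu,\nu_0)\le(j+1)\epsilon$ contains at most $(2j+2)^p$ net points. By Thm. 5, each has $\operatorname{Aff}(\mu,\nu)\le Ce^{-c_1j^2S}$ for a constant $c_1>0$.

Suppose that $D(\hat\nu,\nu_0)>k\epsilon$ for an integer $k\ge4$. Then either $Z>c_1k^2S$, or some $\nu$ in a shell $j\ge k$ has $p_\nu/p_\mu\ge e^{-c_1k^2S}$. Markov's inequality for $Z^2$ and for $\sqrt{p_\nu/p_\mu}$ gives

$$P_\mu^T\{D(\hat\nu,\nu_0)>k\epsilon\}\le Ck^{-4}+C\sum_{j\ge k}(2j+2)^pe^{-c_1j^2S/2}\le C'k^{-4},$$

once $S/p$ exceeds a constant. Thus $\mathbb E_\mu D(\hat\nu,\mu)^2\le C\epsilon^2$, and Thm. 4 completes the proof. ∎

### C.3 Proof of the upper bound in Thm. 1

Set $\epsilon^2=\tau/C_1$. Take $Q'=Q$ if $q=Q$, and $Q'=2\lceil5d/\epsilon\rceil$ otherwise. In both cases $Q'\asymp q$. By Lem. 6, every member of $\mathcal P_Q(d)$ is within $\epsilon$ of $\mathcal P_{Q'}(d)$.

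Let $\mathcal N$ be a maximal subset of $\mathcal P_{Q'}(d)$ with pairwise distances greater than $\epsilon$. Lem. 10 shows that it is finite and that its local counts are at most $(C\Lambda k^3)^{Q'}$. Since $\Lambda\ge2$, Lem. 11 applies with $p=Cq\log\Lambda$. This gives $T_Q^\star(\tau)\le C(q\log\Lambda)/\tau$.

For $Q\le2$ we have $Q'=Q$, and it remains to show that a constant $p$ suffices. Write

$$\kappa_t=\tfrac12(\delta_t+\delta_{-t}),\qquad 0\le t\le\tfrac12.$$

Every member of $\mathcal P_2(d)$ is either supported on $\{0,1/2\}$ or equal to some $\eta\kappa_t$. The first family lies in a plane, so it contributes $O(k^2)$ net points to a ball of radius $k\epsilon$.

For the second family, $D(\kappa_t,0)\le2$, and (4) gives $D(\kappa_t,\kappa_{t'})^2=\pi^2|t-t'|$. Fix one member $\eta\kappa_t$ of the ball. By Lem. 6, any other member $\eta'\kappa_{t'}$ has $|\eta'-\eta|\le Ck\epsilon$. The triangle inequality then gives $\eta^2|t'-t|\le Ck^2\epsilon^2$.

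Thus $t'$ ranges over an interval $I\subset[0,1/2]$ with $\eta'^2|I|\le Ck^2\epsilon^2$ for all such $\eta'$. Dividing the range of $\eta'$ into $O(k)$ parts and $I$ into $O(k^2)$ parts gives cells of diameter at most $\epsilon$. The local count is $O(k^3)$, as required. ∎

### C.4 Proof of the lower bound in Thm. 1

Suppose that $\hat b$ has expected risk at most $\tau$ throughout $\mathcal P_Q(d)$. By Thm. 4, there is a constant $A\ge1$ such that $D(\mu,\nu)^2\ge A\tau$ implies $\mathcal E_\mu(b)+\mathcal E_\nu(b)>8\tau$ for every $b$.

In a family with this separation, at most one member has $\mathcal E_\mu(\hat b)\le4\tau$. By Markov's inequality, the true member does so with probability at least $3/4$. We therefore obtain a test with error probability at most $1/4$. Put $\eta=\sqrt{A\tau}$, which is at most $d$ when $c_0$ is small.

*Two points.* The measures $\eta\delta_0$ and $0$ have squared distance $\pi^2\eta^2/6$. Pinsker's inequality and Thm. 5, whose remainder vanishes for $\nu=0$, give

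$$T\tau\ge c. \tag{8}$$

This proves the case $Q\le2$.

*Satellites.* Now let $Q\ge3$. Choose integers $m\ge1$ and $K\ge2$ with

$$4m-1\le Q,\qquad 2^K\eta\le d/m. \tag{9}$$

Set $t_i=i/(2m)$, $\eta_k=2^k\eta$, and $s_k=4^{-k}/(2m)$. For a word $v\in\{1,\dots,K\}^m$, define

$$\mu_v=\sum_{i=0}^{m-1}\Bigl\{\Bigl(\frac dm-\eta_{v_i}\Bigr)\kappa_{t_i}+\eta_{v_i}\kappa_{t_i+s_{v_i}}\Bigr\}.$$

Since $\kappa_0$ is a single atom, (9) ensures that $\mu_v\in\mathcal P_Q(d)$.

The functions $g_k=\eta_k\mathbf 1_{[0,s_k)}$ have inner products $2^{-|k-k'|}\eta^2/(2m)$. For two words $v,v'$, the function $G$ of (3) is odd almost everywhere. On $[t_i,t_{i+1})$ it is a translate of $(g_{v_i}-g_{v_i'})/2$. If the words differ in $H$ positions, (4) therefore gives

$$\frac{\pi^2\eta^2H}{2m}\le D(\mu_v,\mu_{v'})^2\le\frac{\pi^2\eta^2H}{m}.$$

The Gilbert–Varshamov bound supplies at least $K^{cm}$ words with pairwise $H\ge m/4$. Their squared distances lie between $A\tau$ and $\pi^2A\tau$. Fano's inequality, Thm. 5, and (8) yield

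$$m\log K\le C(T\tau+1)\le C'T\tau. \tag{10}$$

It remains to choose $m$ and $K$. Fix a large constant $\Lambda_0$, and note that $q\ge3$ for small $c_0$.

- If $\Lambda\ge\Lambda_0$, take $m=\lfloor(q+1)/4\rfloor$ and $K=\lfloor\Lambda/2\rfloor$. Then (9) holds because $4^KA\le e^{\Lambda-2}=d^2/(q^2\tau)$.
- If $\Lambda<\Lambda_0$, then $q^2\ge e^{-\Lambda_0}/c_0$. Take $K=2$ and $m=\lfloor q/(4\sqrt A)\rfloor$, which is positive for small $c_0$. Then (9) holds because $q\sqrt\tau\le d$.

In both cases $m\log K\asymp q\log\Lambda$, so (10) proves the theorem. ∎

## D State and Context Complexity

### D.1 A radial bound on forecast risk

Let $H^2$ be the Hardy space of the disk and $P_+$ the orthogonal projection onto it.

**Lemma 12 (Risk of an interpolating kernel).** *Let $\mu\in\mathcal P_\infty(d_0)$. Let $B(z)=z^2B_0(z)$ be a finite Blaschke product of degree $r$ with real Taylor coefficients. There is an exponentially decaying kernel $b_j=u^\top A^{j-1}v$ with $r$ real states such that*

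$$\mathcal E_\mu(b)^{1/2}\le C\sup_{\|F\|_{H^2}\le1}\int_{\mathbb T}\int_0^1|B_0(\rho\zeta_t)F(\rho\zeta_t)|\,d\rho\,d\mu(t). \tag{11}$$

*For $B=z^{L+1}$, this kernel is the truncation of $a(\mu)$ at lag $L$.*

*Proof.* Write $h=h_\mu$, and let $R$ be its projection onto $H^2\ominus BH^2$. This space consists of the functions $P(z)/\prod_{i\le r}(1-\bar z_iz)$ with $\deg P<r$, where the $z_i$ are the zeros of $B$. The function $R$ has real coefficients and $R(0)=1$. A companion matrix therefore realizes $1-R=\sum_{j\ge1}b_jz^j$ with $r$ states. For $B=z^{L+1}$, $R$ is the Taylor polynomial of degree $L$.

Since $h-R=BP_+(\bar Bh)$, duality gives

$$\mathcal E_\mu(b)^{1/2}=\|P_+(\bar Bh)/h\|_2=\sup_\varphi|\langle\bar Bh,P_+\varphi\rangle|,$$

where $\varphi$ ranges over trigonometric polynomials with $\|\varphi h\|_2\le1$.

Write $\varphi=\psi+\bar\chi$ with analytic polynomials $\psi,\chi$ and $\chi(0)=0$. We bound $\|\psi h\|_2$ by the argument of Helson and Szegő (1960). Because $|\arg h|\le\pi d_0/2$, we have $|\bar h/h-\cos\pi d_0|\le\sin\pi d_0$. Because $\int\psi\chi h^2=0$, it follows that

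$$\Bigl|\int\psi\chi|h|^2\Bigr|\le\sin(\pi d_0)\,\|\psi h\|_2\|\chi h\|_2.$$

Expanding $\|\varphi h\|_2^2$ now gives $\|\psi h\|_2\le\sec(\pi d_0)$.

Write $\mu=\sum_jd_j\delta_{t_j}$, and put $h^\sharp(z)=\prod_j(1-\zeta_{t_j}/z)^{d_j}$ with principal branches. This function equals $\bar h$ on the circle and is analytic off the segments $[0,\zeta_{t_j}]$. In the disk, $|h^\sharp(z)|=|z|^{-\|\mu\|}|h(z)|$. Its jump across the $j$th segment has modulus $2\sin(\pi d_j)|h^\sharp|$.

The function $B\psi h^\sharp/z$ is bounded in the slit disk. Collapsing the circle onto the segments gives

$$|\langle\bar Bh,\psi\rangle|=\Bigl|\frac1{2\pi}\oint B\psi h^\sharp\frac{dz}z\Bigr|\le\sum_j\frac{\sin\pi d_j}{\pi}\int_0^1|B_0\psi h|(\rho\zeta_{t_j})\,d\rho.$$

Take $F=\cos(\pi d_0)\psi h$ and use $\sin\pi d_j\le\pi d_j$. ∎

### D.2 Proof of Prop. 3

Take $B_0=z^{L-1}$ in (11). Since $|F(z)|\le(1-|z|)^{-1/2}$, the right side is at most

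$$Cd\int_0^1\rho^{L-1}(1-\rho)^{-1/2}\,d\rho\le Cd/\sqrt L.$$

For the lower bound, FARIMA$(0,d,0)$ has partial autocorrelations $d/(k-d)$ (Hosking, 1981). By the Durbin–Levinson formula, its best risk at context $L$ is

$$\prod_{k>L}\Bigl(1-\frac{d^2}{(k-d)^2}\Bigr)^{-1}-1\ge\frac{d^2}{L+1}.$$

Hence $L_Q^\star(\tau)\ge d^2/\tau-1$. ∎

### D.3 Proof of the upper bound in Thm. 2

Fix $\mu\in\mathcal P_Q(d)$ and $\theta>0$. For $k\in\mathbb Z$, let $\mathcal J_k$ be the set of dyadic arcs with $2^k\theta<w_\mu(J)\le2^{k+1}\theta$. The boxes

$$U_J=\{\rho\zeta_x:x\in J,\ |J|/2<1-\rho\le|J|\}$$

partition the disk and have uniformly bounded hyperbolic diameter. Choose $z_J\in U_J$. For an absolute integer $M$, we have $|(z-z_J)/(1-\bar z_Jz)|^M\le1/2$ on $U_J$.

For every $k\ge0$ and $J\in\mathcal J_k$, give $B_0$ zeros of multiplicity $M(k+1)$ at $z_J$ and at $\bar z_J$. Then $|B_0|\le2^{-k-1}$ on $U_J$, and

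$$r=\deg(z^2B_0)\le2+2M\sum_{k\ge0}N_\mu(2^k\theta). \tag{12}$$

The box $U_J$ has measure at most $\mu(J)|J|\le w_\mu(J)^{1/2}|J|^{1/2}$ under $d\rho\,d\mu$. The integral in (11) is therefore at most

$$C\sqrt\theta\sum_{k\in\mathbb Z}2^{-|k|/2}\sum_{J\in\mathcal J_k}|J|^{1/2}\sup_{U_J}|F|.$$

Put $F^*(x)=\sup_{J\ni x}\sup_{U_J}|F|$. The Hardy–Littlewood nontangential maximal theorem gives $\|F^*\|_2\le C\|F\|_{H^2}$ (Garnett, 1981, Ch. II). For any finite family $\mathcal J$ of dyadic arcs,

$$\sum_{J\in\mathcal J}|J|^{1/2}\sup_{U_J}|F|\le\int F^*\sum_{J\in\mathcal J}|J|^{-1/2}\mathbf 1_J\le C\sqrt{\#\mathcal J}.$$

The last step uses Cauchy–Schwarz: at each point the sum is dominated by a geometric series, so its square is at most $C\sum_J|J|^{-1}\mathbf 1_J$. Consequently,

$$\mathcal E_\mu(b)^{1/2}\le C\sum_{k\in\mathbb Z}2^{-|k|/2}\sqrt{\theta N_\mu(2^k\theta)}. \tag{13}$$

Choose $\theta=\theta_0\tau/(q\Lambda)$ with $0<\theta_0<1$, and put $E=d^2/(q^3\theta)=\Lambda e^{\Lambda-2}/\theta_0$. Lem. 7 always gives $N_\mu(2^k\theta)\le Cq(2^{-k}E)^{1/3}$. If $q=Q$, it also gives $N_\mu(2^k\theta)\le Cq\log(2+2^{-k}E)$. If $q<Q$, then $\Lambda\le4$. In either case,

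$$N_\mu(2^k\theta)\le Cq\Lambda\{1+(2^k\theta_0)^{-1/3}\}.$$

So (13) is at most $C\theta_0^{1/3}\sqrt\tau$. Fix $\theta_0$ small enough that $\mathcal E_\mu(b)\le\tau/2$.

If $q=Q$, the two bounds on $N_\mu$ make the sum in (12) at most $Cq\log^2(2+E)$. If $q<Q$, the first bound makes it at most $Cq$. Thus $r\le Cq\Lambda^2$.

Finally, $b$ decays exponentially and $f_\mu$ is integrable. A sufficiently long truncation of $b$ therefore lies in $\mathcal A_r$ and has risk at most $\tau$. ∎

### D.4 The seasonal obstruction

We use the following consequence of Widom (1966), also used by Song (2026, App. B). The singular values of $\mathbf H=[(i+j+1)^{-2}]_{i,j\ge0}$ satisfy

$$s_k(\mathbf H)\ge e^{-C\sqrt k}\qquad(k\ge1) \tag{14}$$

for an absolute constant $C$.

**Lemma 13 (Seasonal lower bound).** *There is an absolute constant $C_2>0$ with the following property. For integers $m,k\ge1$ and $0<\eta\le d_0/m$, the measure $\mu=\eta\sum_{j=0}^{m-1}\delta_{j/m}$ satisfies*

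$$\inf_{b\in\mathcal A_{mk}}\mathcal E_\mu(b)\ge\eta^2e^{-C_2\sqrt k}.$$

*Proof.* Here $h_\mu=(1-z^m)^\eta$ and $f_\mu\ge1/2$. Writing $a=a(\mu)$, we have $\mathcal E_\mu(b)\ge\|a-b\|_2^2/2$. The kernel $a$ vanishes off the multiples of $m$, and the Beta integral gives

$$a_{mj}=\alpha_j:=\frac{\sin\pi\eta}{\pi}\int_0^1y^{j-1}\Bigl(\frac{1-y}y\Bigr)^\eta dy.$$

We have $\sin(\pi\eta)/\pi\ge\eta/2$ and $((1-y)/y)^\eta\ge1-y\ge y^2\log(1/y)$. Hence $\alpha_j\ge\eta/\{2(j+2)^2\}$, and

$$H_N:=[\alpha_{i+j+1}]_{0\le i,j<N}\succeq\frac\eta2\,[(i+j+3)^{-2}]_{0\le i,j<N}.$$

The last matrix is the principal submatrix of $\mathbf H$ on $\{1,\dots,N\}$. The part of $\mathbf H$ outside its leading block of order $N+1$ has Hilbert–Schmidt norm at most $C/N$. Interlacing and Weyl's inequality give

$$s_{k+1}(H_N)\ge\frac\eta2\{s_{k+2}(\mathbf H)-C/N\}.$$

By (14), there is an integer $N\le e^{C\sqrt k}$ with $s_{k+1}(H_N)\ge\eta e^{-C\sqrt k}$.

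Let $b\in\mathcal A_{mk}$ have context $L$. If $L<2mN$, then $\|a-b\|_2^2\ge\alpha_{2N}^2\ge c\eta^2N^{-4}$, which suffices.

Otherwise $[b_{i+j+1}]_{0\le i,j<mN}$ has rank at most $mk$. The corresponding matrix for $a$ has nonzero entries only where $i+j\equiv-1\pmod m$. After permuting rows and columns, it is a direct sum of $m$ copies of $H_N$. By the Eckart–Young theorem, the squared Frobenius distance between the two matrices is at least $m\,s_{k+1}(H_N)^2$. Each coefficient occurs at most $mN$ times, so $\|a-b\|_2^2\ge s_{k+1}(H_N)^2/N$. ∎

### D.5 Proof of the lower bound in Thm. 2

Apply Lem. 13 with $\eta=d/m$, and fix a large constant $\Lambda_0$.

- If $\Lambda\ge\Lambda_0$, take $m=q$ and $k=\lfloor(\Lambda-3)^2/C_2^2\rfloor\ge1$. Then $\eta^2=\tau e^{\Lambda-2}$, so the risk is at least $e\tau$.
- If $\Lambda<\Lambda_0$, then $q^2\ge e^{-\Lambda_0}/c_0$. Take $k=1$ and $m=\lfloor e^{-C_2}q\rfloor$, which is positive for small $c_0$. Then $\eta^2\ge e^{2C_2}\tau$, so the risk is at least $e^{C_2}\tau$.

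In both cases $r_Q^\star(\tau)>mk\ge cq\Lambda^2$. ∎
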